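# Quasipolynomial-Time Agnostic Learning of AC⁰[q] Needs Quasipolynomially Many Queries, Assuming Low-Noise LPN

Claude

*Autonomous unpublished manuscript*

**Abstract**

Carmosino, Impagliazzo, Kabanets and Kolokolova used tolerant natural proofs to learn $\mathsf{AC}^0[q]$ agnostically under the uniform distribution. For circuits of size $n$ and depth $d$, their running time, number of membership queries and hypothesis size are all $\exp((\log n)^{O(d)})$. With unlimited time, polynomially many examples suffice. We show that neither the queries nor the hypothesis can be reduced substantially, even if the learner gets far more than quasipolynomial time.

Our results are conditional. We assume that learning parity with noise (LPN) over $\mathbf{GF}(q)$, in dimension $K$ and at noise rate $w/K$, requires circuits of size $2^{w^{\Omega(1)}}$, where $w=\exp(\Theta((\log K)^\theta))$ for some $0<\theta<1$. For $q=2$, subexponential hardness of sparse and ordinary LPN at an inverse-polynomial noise rate can be used instead.

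- For some $\varepsilon=\varepsilon(\theta)\in(0,1/2)$ and every $d\ge7$, an agnostic learner running in time $\exp(\exp(o((\log n)^{1-2\varepsilon})))$ needs $\exp((\log n)^{\Omega(d)})$ membership queries, and needs a hypothesis of that size. Random examples are not counted as queries. The bound holds even if the target is within distance $\exp(-(\log n)^{\Omega(1)})$ of the class and error $0.3$ is acceptable.
- No tolerant natural property of functions on $(\log n)^{\Omega(d)}$ variables (for a suitable constant in the exponent) is useful against size $n$ and depth $d$, even if the same amount of time is allowed for deciding it.

**Keywords and phrases** agnostic learning, membership queries, natural proofs, $\mathsf{AC}^0[q]$, learning parity with noise, pseudorandom functions

## 1 Introduction

Natural proofs of circuit lower bounds [21] yield learning algorithms [12], and tolerant natural proofs yield agnostic ones [13]. The main application in [13] is to $\mathsf{AC}^0[q]$, for a prime $q$. Given membership queries to a function at non-negligible distance $\beta$ from a depth-$d$ circuit of size $n$, the algorithm finds a hypothesis with error $\mathsf{poly}(\log n)\cdot\beta$. Its analysis bounds the time, the number of queries and the size of the hypothesis by the same quantity, $\exp((\log n)^{O(d)})$.

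Scaled-down cryptographic constructions explain why the *time* should be quasipolynomial [17]. They do not explain the other two costs. Their keys have polylogarithmic length, so exhaustive search learns them in quasipolynomial time, from few examples and with a small hypothesis.

There is no information-theoretic obstacle either. Searching all $2^{O(n\log n)}$ circuits gives error $2\beta$ from $O(n\log n/\beta^2)$ examples. If $\mathsf P=\mathsf{NP}$ this search takes polynomial time, so any lower bound needs an assumption.

Section 5 of [13] observes that a quasipolynomial-time learner with *no* queries would solve LPN in quasipolynomial time. But polynomially many queries already suffice for noisy parities. This leaves room for a quasipolynomial-time learner that takes most of its data from random examples and asks only $\mathsf{poly}(n)$ queries. We rule this out under LPN assumptions, and determine the number of queries needed, up to the constant multiplying $d$.

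The assumptions are stated in Section 2.2. Assumption A($\theta$) is subexponential hardness of LPN at the low noise rate given in the abstract. Assumption B concerns sparse and ordinary LPN at an inverse-polynomial rate. Put $\mu=\lfloor q/2\rfloor/q$. Thus $\mu=1/2$ for $q=2$, and $\mu\ge1/3$ always.

▶ **Theorem 1** (Queries and hypothesis size). *Fix a prime $q$, an integer $r\ge1$ and $\varepsilon\in(0,1/2)$. Let $\theta=(1-2\varepsilon)/(1-\varepsilon)$. Suppose that Assumption A($\theta$) holds, or that $q=2$ and Assumption B holds. Then there is $a>0$ such that the following is true for all large $n$, with*
$$\beta=2^{-a(\log n)^{1-\varepsilon}},\qquad t=2^{2^{a(\log n)^{1-2\varepsilon}}},\qquad Q=2^{a(\log n)^{1+r\varepsilon}}.$$
*Let $\mathcal L$ be a time-$t$ learner with membership queries and uniform random examples. Suppose that for every $f\colon\{0,1\}^n\to\{0,1\}$ within distance $\beta$ of an $\mathsf{AC}^0[q]$ circuit of size $n$ and depth $2r+5$, it outputs, with probability at least $2/3$, a circuit with error at most $\mu-0.01$. Then in the worst case*

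1. *$\mathcal L$ makes more than $Q$ membership queries, and*
2. *$\mathcal L$ outputs more than $Q$ bits.*

The time bound $t$ exceeds every quasipolynomial. So Assumption A($\theta$) for any one $\theta$ implies that no fixed quasipolynomial number of queries suffices to learn all of $\mathsf{AC}^0[q]$ agnostically in quasipolynomial time. Together with [13], it shows that the optimal number of queries for such a learner at depth $d$, and the optimal hypothesis size, are both
$$\exp\big((\log n)^{\Theta(d)}\big).$$
Allowing a worse approximation does not help. The learner of [13] has weakness (approximation factor) $\mathsf{poly}(\log n)$, whereas Theorem 1 applies up to weakness $0.3/\beta$.

The same construction limits the natural properties from which such learners are built.

▶ **Theorem 2** (Tolerant properties). *Under the hypotheses of Theorem 1, and with the same $\beta$ and $t$, there is $\ell=\Theta((\log n)^{1+r\varepsilon})$ such that the following holds for all large $n$. No circuit of size $t$ accepts half of all $\ell$-variate truth tables while rejecting every table within distance $\beta$ of an $\mathsf{AC}^0[q]$ circuit of size $n$ and depth $2r+4$.*

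The usual natural-proofs barrier concerns properties decidable in time $2^{O(\ell)}$. In Theorem 2 the permitted size is doubly exponential in a power of $\ell$.

### 1.1 Our approach

We pack $2^\ell$ apparently independent LPN instances into one function that is close to a circuit of size $n$. The first $\ell$ input bits select an instance, and the remaining bits form an example for it. Each membership query touches one instance. A learner with far fewer than $2^\ell$ queries must therefore solve almost all of the instances from random examples.

This requires a table of $2^\ell$ secrets that is computable in constant depth and looks random to an adversary who reads all of it in time $t$. The key must be much longer than polylogarithmic. The usual tree constructions of pseudorandom functions then have unbounded depth as soon as the table has superpolynomial size.

In the agnostic setting, however, the table need only be *close* to one computed by a small circuit. The LPN noise can be left out of the circuit and charged to the distance. What remains is multilinear, and many multilinear steps can be evaluated with one layer of $\mathsf{MOD}_q$ gates.

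### 1.2 Our techniques

Our assumptions give a random matrix $A$, with $K$ columns and quasipolynomially many rows of expected weight at most $w$, such that $AS+E$ is pseudorandom. Here $S$ is uniform and $E$ is noise of rate $\eta$.

Start with a uniform $K\times\dots\times K$ array with $T$ axes. Expand each axis in turn by such a matrix, adding noise each time. The result is pseudorandom, and each entry differs from its noiseless version with probability at most $\eta w^T$. The noiseless version is
$$\sum_{u_1,\dots,u_T}S(u_1,\dots,u_T)\,A_1[x_1,u_1]\cdots A_T[x_T,u_T].$$
Given the rows $A_j[x_j,\cdot]$, this has depth two and size $K^{O(T)}$. We can afford $T=\Theta((\log n)^{\varepsilon})$.

Matrices with quasipolynomially many rows cannot be stored in the circuit, so we read their rows from a smaller table of the same kind. Each round multiplies the *length of the index* by $T$ and adds two to the depth. The smaller table has errors of its own. We control them by using a larger dimension $K$, and hence a lower noise rate, in earlier rounds.

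### 1.3 Related work

The closest work is that of Ball et al. [4]. They separate queries from time for pseudorandom functions in $\mathsf{AC}^0[2]$, and propose a candidate with subexponential security against a fixed quasipolynomial number of queries. Their evidence for it is resistance to several classes of attacks. We give a reduction from LPN, for the relaxed object that agnostic learning requires. Our functions are only close to $\mathsf{AC}^0[q]$, and our time bound is $2^{n^{o(1)}}$, so we do not obtain the primitive that they conjecture.

Yu and Steinberger [23] construct pseudorandom functions from low-noise LPN that withstand superpolynomially many queries, but in depth $\omega(1)$. The weak pseudorandom functions of [3, 9] and the learning lower bounds of [15] concern random examples.

Membership queries can also be handled by assuming that a local generator is secure on *every* sufficiently good expander [3]. Assumptions of this kind fail in some parameter ranges [19, 8]. We use random instances only. To our knowledge, no lower bound of $\exp((\log n)^c)$ queries, with $c>1$, against learners with arbitrary quasipolynomial time was known from such assumptions. The general study of gaps between efficient and unrestricted sample complexity goes back to Decatur, Goldreich and Ron [16].

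Several of our ingredients have earlier sources.

- One round of the construction is a noisy multidimensional synthesizer, and composing rounds follows Naor and Reingold [18].
- Analyzing a product by inserting noise after each factor is due to Banerjee, Peikert and Rosen [5], who work with LWE and remove the noise by rounding.
- Alekhnovich [1] connected noisy linear algebra to the difficulty of certifying distance from low-rank matrices.
- Sparse matrices are used to limit the growth of LPN noise in [14].
- Recursive low-rank-plus-noise constructions appear in work on trapdoored matrices [11, 22].

**Remainder of the paper.** Section 2 gives definitions and assumptions. Section 3 constructs the pseudorandom tables. Theorem 1 is proved in Section 4. Section 5 proves Theorem 2 and a separation between realizable and agnostic learning. Section 6 lists open questions. The appendix derives the matrix form of our assumptions.

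## 2 Preliminaries

Throughout, $q$ is a fixed prime, $\mathbb F=\mathbf{GF}(q)$, and logarithms are in base 2. We write $\mathrm{dist}(f,g)$ for the fraction of inputs on which $f$ and $g$ differ, and $\mathbf 1[P]$ for the 0/1 indicator of $P$.

An $\mathsf{AC}^0[q]$ circuit has AND, OR and $\mathsf{MOD}_q$ gates of unbounded fan-in. A $\mathsf{MOD}_q$ gate tests whether the sum of its inputs is divisible by $q$. Negations and constants are free, wires may be repeated, and size is the number of wires. Thus one gate can test whether an $\mathbb F$-linear combination of bits equals a given value.

A *table* is a function $y\colon\{0,1\}^m\times[N]\to\mathbb F$. A circuit *computes* $y$ if, on input $x$, it outputs all the bits $\mathbf 1[y(x,p)=\xi]$ for $p\in[N]$ and $\xi\in\mathbb F$.

### 2.1 Learning algorithms

A learner for $f$ may draw examples $(x,f(x))$ with $x$ uniform, and may make adaptive membership queries. It outputs a description of an unrestricted Boolean circuit $H$, whose *error* is $\mathrm{dist}(f,H)$. Malformed output is read as the constant 0. By truncating the learner, we may assume that its resource bounds hold for every target.

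Our distinguishers are non-uniform circuits. They may use coins from any distribution independent of their input, since averaging fixes the coins without loss of advantage.

### 2.2 Hardness assumptions

Let $\mathrm{Ber}_\eta$ be the distribution that gives a uniform element of $\mathbb F$ with probability $\eta$, and 0 otherwise. A sample of $\mathrm{LPN}(K,\eta)$ is a pair $(v,\langle s,v\rangle+e)$. The secret $s\in\mathbb F^K$ is uniform and common to all samples, while the uniform $v\in\mathbb F^K$ and the noise $e\sim\mathrm{Ber}_\eta$ are fresh.

The problem is *$\tau$-hard* if no circuit of size $\tau$ distinguishes $\tau$ such samples from samples with uniform labels with advantage above $1/\tau$. In *$k$-sparse* LPN over $\mathbf{GF}(2)$, each $v$ is instead the sum of $k$ independent uniform unit vectors.

For an integer $\kappa$, write
$$K=q^\kappa,\qquad w=q^{\lceil\kappa^\theta\rceil}.$$

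▶ **Assumption A($\theta$)** (Low-noise LPN). There is $\delta_0>0$ such that $\mathrm{LPN}(K,w/K)$ is $2^{w^{\delta_0}}$-hard for all large $\kappa$.

The best attacks we know at this rate look for a noise-free set of equations [20] and take time $2^{\Theta(w)}$. The much lower rate $(\log K)^2/K$ has been used in cryptography [10].

▶ **Assumption B** (Sparse LPN, $q=2$). There are $\gamma\in(0,1)$ and $\delta_0>0$ such that the following hold with $\eta=K^{-\gamma}$.

1. $\mathrm{LPN}(K,\eta)$ is $2^{K^{\delta_0}}$-hard for all large $\kappa$.
2. For every integer $C\geq1$ there is an integer $D$ such that, for all large $\kappa$, no circuit of size $2^{K^{\delta_0}}$ distinguishes $2^{\kappa^C}$ samples of $\kappa^D$-sparse LPN with noise $\eta$ from samples with uniform labels with advantage above $2^{-\kappa^C}$.

See [6] for background on sparse LPN. We use both assumptions only through Lemma 4 below.

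▶ **Definition 3** (Row sampler). A *row sampler* is a map $\rho\colon\mathbb F^{K^2}\to\mathbb F^K$ in which each coordinate of $\rho(y)$ is an $\mathbb F$-linear combination of at most $K^3$ products, each of at most $K$ indicators $\mathbf 1[y_j=\xi]$. Its *weight* is the expected number of nonzero coordinates of $\rho(y)$ for uniform $y$.

▶ **Lemma 4** (Matrix form). *Let $0<\theta<1$. Suppose that Assumption A($\theta$) holds, or that $q=2$ and Assumption B holds. Then there are $\gamma\in(0,1)$ and $\delta>0$ such that, for every integer $C\ge1$ and all large $\kappa$, there are a rate $\eta\le K^{-\gamma}$ and a row sampler $\rho$ of weight at most $w$ with these properties.*

1. *$\mathrm{LPN}(K,\eta)$ is $2^{w^\delta}$-hard.*
2. *Let $M,R\le2^{\kappa^C}$. Independently, draw the rows of $A\in\mathbb F^{M\times K}$ by applying $\rho$ to independent uniform inputs, draw $S\in\mathbb F^{K\times R}$ uniformly, and draw $E\sim\mathrm{Ber}_\eta^{M\times R}$. No circuit of size $2^{w^\delta}$ distinguishes $AS+E$ from a uniform matrix with advantage above $1/K$.*

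The proof is in Appendix A.

## 3 Pseudorandom tables close to AC⁰[q]

### 3.1 Parameters

Fix $r,\varepsilon,\theta$ as in Theorem 1, and $\gamma,\delta$ as in Lemma 4. From now on $n$ is sufficiently large. Put $\lambda=\log n$ and
$$B=\lceil8/\gamma\rceil,\qquad c=\frac1{40B^r\log q},\qquad T=\lfloor c\lambda^\varepsilon\rfloor,\qquad \ell_i=\lfloor\lambda/4\rfloor\,T^i.$$
Let $\ell=\ell_r=\Theta(\lambda^{1+r\varepsilon})$. For $1\le i\le r+1$, let
$$\kappa_i=B^{r+1-i}\lceil\lambda^{1-\varepsilon}\rceil .$$
Let $K_i,w_i,\eta_i,\rho_i$ be given by Lemma 4 for $\kappa=\kappa_i$ and $C=2r+4$. Each $K_i$ is $n^{o(1)}$ and exceeds every fixed power of $\lambda$.

For $1\le i\le r$ we have
$$\eta_iw_i^T\le K_i^{-\gamma/2}\le K_{i+1}^{-4},\qquad K_i^{5T}\le n^{1/4}.\tag{1}$$
To check the first inequality, note that $1-\theta=\varepsilon/(1-\varepsilon)$, so $\lambda^\varepsilon\le\kappa_i^{1-\theta}$. Hence $T\lceil\kappa_i^\theta\rceil\le2c\kappa_i\le\gamma\kappa_i/2$. The second inequality follows from $K_i=K_{i+1}^B$. The third follows from $5T\kappa_i\log q\le10cB^r\lambda\log q=\lambda/4$.

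Set
$$t_0=2^{2^{(\delta/2)\lambda^{1-2\varepsilon}}}.$$
Then $t_0=2^{n^{o(1)}}$, and $t_0$ exceeds every quasipolynomial in $n$. Call a family of circuits *feasible* if it has size $t_0^{O(1)}$. Since $\kappa_i^\theta\ge\lambda^{1-2\varepsilon}$, we have $2^{w_i^\delta}\ge t_0^{\log t_0}$. Thus Lemma 4 applies to feasible circuits for every $i$.

A random table is *$\alpha$-pseudorandom* if every feasible family, given the entire table, distinguishes it from a uniform table with advantage at most $\alpha$ for all large $n$. All our tables have quasipolynomial size.

### 3.2 One round

Fix $1\le i\le r$. In this subsection write $K,w,\eta,\rho$ for $K_i,w_i,\eta_i,\rho_i$. Let $X=\{0,1\}^{\ell_{i-1}}$ and $N=K_{i+1}^3\le K$. We transform a table $y$ on $X\times[K^3]$ into two tables on $X^T\times[N]=\{0,1\}^{\ell_i}\times[N]$.

**Matrices.** Fix disjoint sets $J_1,\dots,J_T\subseteq[K^3]$, each of size $K^2$. For $j\in[T]$, let $A_j$ be the $X\times[K]$ matrix whose row $x$ is
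$$A_j[x,\cdot]=\rho\big((y(x,p))_{p\in J_j}\big).$$
If $y$ is uniform, then all rows of all these matrices are independent.

**The noisy table.** Draw a uniform array $G_0\colon[K]^T\times[N]\to\mathbb F$. For $j=1,\dots,T$, define $G_j$ on $X^j\times[K]^{T-j}\times[N]$ by
$$G_j(x_{\le j},u_{>j},p)=\sum_{u\in[K]}A_j[x_j,u]\,G_{j-1}(x_{<j},u,u_{>j},p)+E_j(x_{\le j},u_{>j},p).\tag{2}$$
All entries of all the $E_j$ are independent draws from $\mathrm{Ber}_\eta$. Let $\mathsf{Noisy}(y)=G_T$.

**The clean table.** Define $G_j^\circ$ by the same recurrence, from the same $G_0$, but with every $E_j$ replaced by zero. Let $\mathsf{Clean}(y)=G_T^\circ$. Explicitly,
$$\mathsf{Clean}(y)(x_1,\dots,x_T,p)=\sum_{u\in[K]^T}G_0(u,p)\prod_{j=1}^TA_j[x_j,u_j].\tag{3}$$

Given $y$ and the coins $G_0,E_1,\dots,E_T$, both tables can be written out in quasipolynomial time.

▶ **Lemma 5** (One round). *Let $U$ be a uniform table on $X\times[K^3]$.*

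1. *$\mathsf{Noisy}(U)$ is $(T/K)$-pseudorandom.*
2. *At each fixed entry, $\mathsf{Noisy}(U)$ and $\mathsf{Clean}(U)$ differ with probability at most $\eta w^T$.*
3. *If $y$ is computed in depth $d$ and size $s$, then for every $G_0$ the table $\mathsf{Clean}(y)$ is computed in depth $d+2$ and size $Ts+K^{5T}$.*

**Proof.** (1) For $0\le j\le T$, let hybrid $j$ draw $G_j$ uniformly and then perform steps $j+1,\dots,T$ of (2). Hybrid 0 is $\mathsf{Noisy}(U)$, and hybrid $T$ is uniform.

View $G_j$ as a matrix whose rows are indexed by $x_j$ and whose columns are indexed by all the other arguments. It has $M=|X|$ rows and $R=N|X|^{j-1}K^{T-j}$ columns. In hybrid $j$ this matrix is uniform. In hybrid $j-1$ it is $A_jS+E_j$, where $S$ is a uniform $K\times R$ matrix.

By (1), both $\log M$ and $\log R$ are at most $\ell_i+\lambda\le\lambda^{r+2}\le\kappa_i^{2r+4}$. The later steps use independent matrices and noise, so a feasible distinguisher can perform them itself. Lemma 4(2) therefore bounds the advantage between adjacent hybrids by $1/K$.

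(2) Let $\pi_j$ be the largest probability, over entries, that $G_j$ and $G_j^\circ$ differ there. Then $\pi_0=0$. A difference at step $j$ requires either a nonzero noise term, or some $u$ for which $A_j[x_j,u]\ne0$ and the corresponding entries of $G_{j-1}$ and $G^\circ_{j-1}$ differ. The matrix $A_j$ is independent of those two arrays. Hence $\pi_j\le\eta+w\pi_{j-1}$. Since $w\ge2$, we get $\pi_T\le\eta w^T$.

(3) Run $T$ copies of the circuit for $y$, on $x_1,\dots,x_T$ respectively. Expand (3) using Definition 3. Every entry becomes a linear combination of at most $K^{4T}$ products, each of at most $TK$ output bits of these copies. The products do not depend on $p$.

Compute the products with one layer of AND gates. Then compute each of the $qN$ required indicators with one $\mathsf{MOD}_q$ gate. The number of new wires is at most $TK\cdot K^{4T}+q^2N(K^{4T}+1)\le K^{5T}$. ◀

### 3.3 Iterating

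Let $g_0=h_0$ be a uniform table on $\{0,1\}^{\ell_0}\times[K_1^3]$. For $i=1,\dots,r$, draw fresh coins for round $i$ and use them in both of
$$g_i=\mathsf{Noisy}(g_{i-1}),\qquad h_i=\mathsf{Clean}(h_{i-1}).$$
Note that $g_i$ and $h_i$ are in general built from different matrices.

▶ **Theorem 6** (Pseudorandom tables). *Assume the hypotheses of Theorem 1. For $0\le i\le r$, let $\nu_i=2K_{i+1}^{-4}$. The tables $g_i,h_i$ on $\{0,1\}^{\ell_i}\times[K_{i+1}^3]$ satisfy the following.*

1. *$g_i$ is $\nu_i$-pseudorandom.*
2. *At each fixed entry, $g_i$ and $h_i$ differ with probability at most $\nu_i$.*
3. *$h_i$ is always computed in depth $2i+2$ and size $n^{1/4+o(1)}$.*

**Proof.** For $i=0$, the first two claims are immediate. For the third, write each of the $qK_1^3=n^{o(1)}$ outputs as a DNF on $\ell_0\le\lambda/4$ bits.

Now let $i\ge1$, write $K=K_i$, and let $U$ be uniform. Note that $\nu_{i-1}=2K^{-4}$.

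(1) By induction, feasible circuits distinguish $\mathsf{Noisy}(g_{i-1})$ from $\mathsf{Noisy}(U)$ with advantage at most $\nu_{i-1}$. By Lemma 5(1) and (1), the total advantage against a uniform table is at most
$$2K^{-4}+T/K\le K^{-\gamma/2}\le\nu_i.$$

(2) Fix an entry $(x_1,\dots,x_T,p)$. We compare both $g_i$ and $h_i$ with $\mathsf{Clean}(g_{i-1})$ at this entry.

Consider the test that, given a table $y$, draws the coins of the round and accepts if $\mathsf{Noisy}(y)$ and $\mathsf{Clean}(y)$ differ at the entry. This test is feasible. It accepts $U$ with probability at most $\eta_iw_i^T$, by Lemma 5(2). It therefore accepts $g_{i-1}$ with probability at most $\eta_iw_i^T+\nu_{i-1}$.

Next, by (3), the entry of $\mathsf{Clean}(y)$ depends on $y$ only at the $TK^2$ fixed positions $(x_j,p')$ with $j\in[T]$ and $p'\in J_j$. So $\mathsf{Clean}(g_{i-1})$ and $\mathsf{Clean}(h_{i-1})$ differ there with probability at most $TK^2\nu_{i-1}$.

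By (1), the sum of these bounds is at most
$$K^{-\gamma/2}+2K^{-4}+2TK^{-2}\le2K^{-\gamma/2}\le\nu_i.$$

(3) By Lemma 5(3) and (1), a round adds two to the depth and changes the size from $s$ to at most $Ts+n^{1/4}$. Here $T=n^{o(1)}$ and the number of rounds is constant. ◀

## 4 Lower bounds for agnostic learning

We now prove Theorem 1. Write $K=K_{r+1}$, $\eta=\eta_{r+1}$, $g=g_r$ and $h=h_r$. Choose $a>0$ so that $a\le\min(\gamma,\delta)/2$ and $a\lambda^{1+r\varepsilon}\le\ell/2$ for all large $n$. Then
$$\beta\ge K^{-\gamma/2},\qquad t\le t_0,\qquad Q\le2^{\ell/2}.$$
Let $\mathcal L$ be a learner as in the theorem.

### 4.1 The targets

Split an input as $(x,z)$, where $x\in\{0,1\}^\ell$ and $z\in\{0,1\}^{n-\ell}$. The inputs with a given $x$ form *cell* $x$.

Fix $K$ disjoint groups of $\lceil\sqrt n\rceil$ coordinates of $z$, and let $v(z)\in\mathbb F^K$ list their sums modulo $q$. For uniform $z$, every nontrivial Fourier coefficient of such a sum has modulus at most $\cos(\pi/q)^{\sqrt n}$. Hence $v(z)$ is within statistical distance $2^{-\Omega(\sqrt n)}$ of uniform.

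Let $\phi\colon\mathbb F\to\{0,1\}$ be the indicator of $\{1,\dots,\lfloor q/2\rfloor\}$. For uniform $\xi$, the bit $\phi(\xi)$ differs from any fixed bit with probability at least $\mu$.

For a table $y$ on $\{0,1\}^\ell\times[K^3]$, put $y_x=(y(x,1),\dots,y(x,K))$ and define
$$f_y(x,z)=\phi\big(\langle y_x,v(z)\rangle+e(x,z)\big).$$
The values $e(x,z)\sim\mathrm{Ber}_\eta$ are independent and are drawn once, so $f_y$ is an ordinary Boolean function.

▶ **Lemma 7.** *With probability $1-o(1)$, the function $f_g$ is within distance $\beta$ of an $\mathsf{AC}^0[q]$ circuit of size $n$ and depth $2r+5$.*

**Proof.** Let $f^\circ(x,z)=\phi(\langle h_x,v(z)\rangle)$. The inner product is a linear combination of $n^{1/2+o(1)}$ terms of the form $\mathbf 1[h(x,p)=\xi]\cdot z_m$. We can therefore compute $f^\circ$ by adding to the circuit for $h$ a layer of AND gates, a layer of $\lfloor q/2\rfloor$ gates $\mathsf{MOD}_q$, and one OR gate. The depth is $2r+5$ and the size is $n^{1/2+o(1)}\le n$.

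By Theorem 6(2), $f_g$ and $f^\circ$ differ at a fixed input with probability at most $K\nu_r+\eta\le2K^{-\gamma}$. By Markov's inequality, their distance exceeds $K^{-\gamma/2}$ with probability $o(1)$. ◀

### 4.2 Passing to independent secrets

Let $U$ be a uniform table. The cells of $f_U$ carry independent secrets.

▶ **Lemma 8.** *With probability at least $2/3-o(1)$, over the choice of $f_U$ and the run of $\mathcal L$ on it, the output $H$ satisfies $\mathrm{dist}(H,f_U)\le\mu-1/200$.*

**Proof.** Given a table $y$, run $\mathcal L$ on $f_y$. Draw each noise value when it is first needed, and remember it. Then draw $n$ further examples, and accept if $H$ errs on at most a $\mu-1/150$ fraction of them. This test is feasible. By Hoeffding's inequality, the observed fraction is within $1/1000$ of $\mathrm{dist}(H,f_y)$ with probability $1-o(1)$.

By Lemma 7 and the guarantee on $\mathcal L$, the test accepts $g$ with probability at least $2/3-o(1)$. By Theorem 6(1), the same holds for $U$. The lemma follows because $1/150-1/1000>1/200$. ◀

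### 4.3 The number of queries

Suppose that $\mathcal L$ makes at most $Q$ membership queries. We construct a feasible distinguisher for $\mathrm{LPN}(K,\eta)$.

**Finding an untouched cell.** Call a cell *good* if the error of $H$ within it is at most $\mu-1/400$. If a fraction $\zeta$ of the cells are good, then
$$\mathrm{dist}(H,f_U)\ge(1-\zeta)(\mu-1/400)\ge\mu-1/400-\zeta.$$
So on the event of Lemma 8 we have $\zeta\ge1/400$. Only a fraction $Q/2^\ell=o(1)$ of the cells receive a membership query.

Consider the following experiment. Choose a cell $x^*$ uniformly, and independently run $\mathcal L$ on $f_U$. Reject at once if $\mathcal L$ makes a membership query in cell $x^*$. Otherwise draw $n$ uniform test points in that cell, and accept if $H$ errs on at most a $\mu-1/800$ fraction of them. By Hoeffding's inequality, the acceptance probability is at least
$$\tfrac23\cdot\tfrac1{400}-o(1).\tag{4}$$

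**Planting the LPN samples.** We are given $t+n$ samples $(v,\xi)$. Choose $x^*$, and simulate every other cell with a secret and noise of our own. Whenever a random example or a test point falls in cell $x^*$, take the next sample $(v,\xi)$. Draw $z$ uniformly subject to $v(z)=v$, and use the point $(x^*,z)$ with label $\phi(\xi)$. A membership query in cell $x^*$ never has to be answered.

To draw $z$, the circuit uses coins that contain, for every group and every residue, a uniform string with that sum. It selects among them according to $v$ and fills the remaining coordinates uniformly. The simulation is therefore feasible.

**If the samples are LPN samples,** the simulation departs from the experiment in two ways. First, each $z$ is at statistical distance $2^{-\Omega(\sqrt n)}$ from uniform. Second, a repeated point in cell $x^*$ receives fresh noise. The total statistical distance is at most
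$$(t+n)\,2^{-\Omega(\sqrt n)}+(t+n)^2\,2^{-(n-\ell)}=o(1),$$
because $t=2^{n^{o(1)}}$. By (4), we accept with probability at least $1/600-o(1)$.

**If the labels $\xi$ are uniform,** the test labels are independent of each other, of $H$ and of the test points. Each disagrees with $H$ with probability at least $\mu$. So we accept with probability $2^{-\Omega(n)}$.

The advantage is a positive constant, which contradicts Lemma 4(1). This proves part 1 of Theorem 1.

### 4.4 The size of the hypothesis

Now suppose that $\mathcal L$ outputs at most $Q$ bits. It may make up to $t$ queries.

Fix any function $H$. Over the choice of $f_U$, its errors within the $2^\ell$ cells are independent random variables in $[0,1]$. Whenever $v(z)\ne0$, the value $\langle U_x,v(z)\rangle+e(x,z)$ is uniform. Each of these errors therefore has expectation at least $\mu\Pr[v(z)\ne0]=\mu-o(1)$. Hoeffding's inequality gives
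$$\Pr[\mathrm{dist}(H,f_U)\le\mu-1/200]\le\exp(-\Omega(2^\ell)).$$
There are fewer than $2^{Q+1}$ possible outputs, and $Q\le2^{\ell/2}$. With probability $1-o(1)$, none of them has error at most $\mu-1/200$. This contradicts Lemma 8 and completes the proof of Theorem 1. ◀

## 5 The cost of tolerance

We keep the notation of Section 4.

**Proof of Theorem 2.** Define $\psi\colon\mathbb F^{2\ell}\to\{0,1\}$ as follows. For $q=2$, it returns the first coordinate. For odd $q$, it applies $\phi$ to the first nonzero coordinate, and returns 0 if there is none. In both cases $\psi$ maps a uniform input to a bit within $q^{-2\ell}$ of uniform. Moreover, $\psi$ is a DNF of size $O(\ell^2)$ in the indicators of its coordinates.

For a table $y$, let $F_y(x)=\psi(y(x,1),\dots,y(x,2\ell))$. The truth table of $F_U$ is within statistical distance $2^\ell q^{-2\ell}=o(1)$ of uniform. By Theorem 6(1), a size-$t$ circuit that accepts half of all truth tables accepts $F_g$ with probability at least $1/2-o(1)$.

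On the other hand, $F_h$ has size at most $n$ and depth $2r+4$, and
$$\mathbb E\,\mathrm{dist}(F_g,F_h)\le2\ell\nu_r\le K^{-\gamma}.$$
So $\mathrm{dist}(F_g,F_h)\le\beta$ with probability $1-o(1)$. The circuit therefore accepts some table that it was required to reject. ◀

A single round already shows that agnostic learning can be harder than realizable learning, with membership queries and the uniform distribution in both cases.

An *ordered parity branching program* of width $n$ computes $\alpha^{\mathsf T}P_1(x_1)\cdots P_\ell(x_\ell)\,\omega$, where $\alpha,\omega$ are vectors and the $P_j(0),P_j(1)$ are $n\times n$ matrices over $\mathbf{GF}(2)$. Such a program is a multiplicity automaton with at most $n(\ell+1)$ states. These automata are exactly learnable in polynomial time from membership and equivalence queries [7], and hence PAC learnable in polynomial time with membership queries.

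▶ **Corollary 9.** *Assume the hypotheses of Theorem 1 with $q=2$ and $r=1$. Consider targets on $\ell=\Theta((\log n)^{1+\varepsilon})$ variables that are within distance $\beta$ of an ordered parity branching program of width $n$. Learning them with membership queries to error $0.49$, with probability $2/3$, takes time $2^{\Omega((\log n)^{1+\varepsilon})}$.*

**Proof.** By (3), $h_1(\cdot,1)$ is a sum of $K_1^T\le n^{1/4}$ products of functions of consecutive $\ell_0$-bit blocks. Each product has a program of width $2^{\ell_0}\le n^{1/4}$. Its state is the unit vector recording the bits read from the current block, multiplied by the value of the completed factors. The direct sum of these programs has width at most $n$.

By Theorem 6(2) and Markov's inequality, $g_1(\cdot,1)$ is within distance $\beta$ of this program with probability $1-o(1)$. A learner running in time $2^{\ell/2}$ would therefore, with probability at least $2/3-o(1)$, find a description of length at most $2^{\ell/2}$ that approximates $g_1(\cdot,1)$ to error $0.49$. By Hoeffding's inequality and a union bound, a uniform table has such a description with probability $o(1)$. Running the learner and checking its output is a feasible test, contrary to Theorem 6(1). ◀

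## 6 Open questions

Can the time bound in Theorem 1 be raised to $2^{n^{\Omega(1)}}$? One round costs size $K^{O(T)}$, which forces $K=n^{o(1)}$ once $T$ is unbounded.

Does the same query lower bound hold for realizable learning, or under independent label noise? The errors in our tables are correlated, and the proof relies on the agnostic model to absorb them.

As $\varepsilon$ approaches $1/2$, the exponent of $\log n$ in our lower bound approaches $d/4-O(1)$. The properties used in [13] need about $(\log n)^{2d}$ variables. What is the correct coefficient of $d$?

Finally, our construction says nothing at depth two. Can sparse polynomials over $\mathbf{GF}(2)$ be learned agnostically in quasipolynomial time with polynomially many queries?

## A Proof of Lemma 4

In both cases take $\delta=\delta_0/2$. Every positive power of $w$ exceeds every fixed power of $\kappa$ for large $\kappa$. Hence $2^{w^\delta}+\mathsf{poly}(M,R,K)\le2^{w^{\delta_0}}$, which covers the overhead of the reductions below.

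**From Assumption A($\theta$).** Let $\eta=w/K=q^{-m}$, where $m=\kappa-\lceil\kappa^\theta\rceil\ge\kappa/2$. We may thus take $\gamma=1/2$, and part 1 is immediate.

Give each $u\in[K]$ its own $m+1$ input symbols, and set
$$\rho(y)_u=\sum_{\xi\in\mathbb F}\xi\cdot\mathbf 1[y_{u,0}=\xi]\prod_{j=1}^m\mathbf 1[y_{u,j}=0].$$
This is a row sampler. On a uniform input its output is $\mathrm{Ber}_\eta^K$, so its weight is at most $w$.

We first show that a single row is pseudorandom even given $S$. This is the change of secret from [2]. Take $2K+R$ samples. The first $2K$ vectors span $\mathbb F^K$ with probability at least $1-q^{-K}\ge1/2$. If they do not, reject.

Otherwise choose a basis among them greedily, without looking at the labels. Let $V$ have the basis vectors as its columns, and let $b$ be the row vector of their labels. Replace each of the last $R$ samples $(v,\xi)$ by
$$(V^{-1}v,\ \ bV^{-1}v-\xi).$$
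The new vectors are uniform and independent. Collect them as the columns of $S$.

For LPN samples, $b=sV+\sigma$ with $\sigma\sim\mathrm{Ber}_\eta^K$. Since $\mathrm{Ber}_\eta$ is invariant under negation, the new labels are distributed as $\sigma S+e$, with $e\sim\mathrm{Ber}_\eta^R$ and with $\sigma,S,e$ independent. For uniform labels, the new labels are uniform and independent of $S$. So $(S,\sigma S+e)$ can be distinguished from $S$ with a uniform row only with advantage at most $2\cdot2^{-w^{\delta_0}}$.

Now replace the rows of $AS+E$ by uniform rows one at a time. Given $S$, a distinguisher can generate all the rows other than the challenge row. The total advantage is at most $2M\cdot2^{-w^{\delta_0}}\le1/K$.

**From Assumption B.** Take $\gamma$ and $\eta$ from the assumption. Part 1 follows from its first item, since $w\le K$.

Apply the second item with $C+1$ in place of $C$, and let $k=\kappa^D$. Identify $[K]$ with $\{0,1\}^\kappa$. Read $k$ strings $y_1,\dots,y_k\in\{0,1\}^\kappa$ from the input, and set
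$$\rho(y)_u=\sum_{j=1}^k\ \prod_{m=1}^{\kappa}\mathbf 1[y_{j,m}=u_m].$$
This is a row sampler of weight at most $k\le w$. Its output on a uniform input is the sum of $k$ independent uniform unit vectors.

Each column of $AS+E$, together with $A$, is an instance of $k$-sparse LPN with $M$ samples. Replace the columns by uniform ones one at a time, generating the others from $A$. The total advantage is at most $R\cdot2^{-\kappa^{C+1}}\le1/K$. ◀
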